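# Strategic Experimentation in Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undiscounted Brownian experimentation game of Bolton and Harris when the $N$ players observe one another only along a fixed partial order. We determine how the least aggregate regret attainable in pure-strategy equilibrium grows with $N$, the other parameters being fixed. It is asymptotic to an explicit multiple of $N$ if the prior lies below the single-player cut-off. It has exact order $\sqrt{N/\log N}$ if the prior lies strictly between that cut-off and the break-even probability. It has exact order $\log N$ if the prior lies above the break-even probability.

## 1. Introduction

Bolton and Harris (2000) study $N$ infinitely patient players who choose continually between a safe action and a risky action of common but unknown quality. Every player sees what every other player does and earns, and all of them see a free background signal. A player's objective amounts to minimizing her *regret*, the expected cumulative shortfall of her pay-off from what she would earn under full information.

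Bolton and Harris classify the Markov equilibria of this game and identify those with the largest aggregate pay-off. Two beliefs organize their analysis. Above the break-even probability $b$, even a myopic player takes the risky action. Below a lower cut-off $p^*$, a player on her own prefers to wait for the background signal, and nobody experiments in any of their equilibria. As a result, aggregate regret grows linearly in $N$ at every interior prior, even in their best equilibrium. The aggregate regret of a cooperating team grows only like $\log N$.

In this paper, we ask how much of this gap can be closed by restricting who observes whom. We arrange the players in a *hierarchy*, that is, a partial order fixed in advance. Each player sees the background signal, her own results, and the actions and results of those below her. No player is observed by anyone she observes, so deviations cannot be punished. We consider pure strategies, with time-sharing between the two actions allowed. For fixed parameters and large $N$, aggregate regret behaves as follows.

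| Prior | Best Bolton–Harris equilibrium | Best hierarchy |
|---|---|---|
| $0<p_0<p^*$ | order $N$ | $(\kappa+o(1))N$ |
| $p^*<p_0<b$ | order $N$ | order $\sqrt{N/\log N}$ |
| $b<p_0<1$ | order $N$ | order $\log N$ |

The constant $\kappa>0$ is explicit, and is smaller than the regret per player in any Bolton–Harris equilibrium. Our lower bounds hold in every equilibrium of every hierarchy. Our upper bounds hold in every equilibrium of the hierarchies that we construct.

The middle rate has the following explanation. Suppose that $n$ players observe nobody. They experiment, at an aggregate regret of order $n$. The others can watch them and learn within a time of order $1/n$. This suggests a regret of $n+N/n$, or $\sqrt N$ at best. However, if different players watch different subsets of the experimenters, then some of them become optimistic by chance once total experimentation reaches order $1/\log N$. These optimists experiment in large numbers, and the wait falls to $1/(n\log N)$. The regret becomes $n+N/(n\log N)$, whose minimum has order $\sqrt{N/\log N}$.

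Our main task is to show that no hierarchy does better. The players no longer share a belief, and a player's value depends on the beliefs of everyone below her, so the closed forms of Bolton and Harris are unavailable. We use instead the fact that strategies, described by cumulative experimentation, form a lattice on which regret is modular. This yields an inequality that holds whatever the players below are doing: a player with small regret does almost no costly experimentation.

The closest earlier work is that of Immorlica, Mao, Slivkins and Wu (2020), who introduce disclosure along a partial order for agents who arrive in sequence, act once and follow a frequentist rule. Our constructions borrow their ideas of stacking levels and of letting chance fluctuations prompt an intermediate level to explore. The use of uninformed 'guinea pigs' goes back to Sgroi (2002). Immorlica et al. find that a partial order essentially matches a planner's regret rate. Our players are forward-looking and all bear the cost of waiting at once, and we find that the planner's rate is unattainable whenever $p_0<b$.

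Board and Meyer-ter-Vehn (2024) study forward-looking players who learn from their neighbours' successes, and show that welfare peaks at intermediate network densities. Kremer, Mansour and Perry (2014) and Che and Hörner (2018) let a mediator advise short-lived agents. Under complete observation, Keller and Rady (2020) extend the symmetric undiscounted equilibrium to Lévy pay-offs, and Hörner, Klein and Rady (2022) use history-dependent punishments to sustain efficiency in the frequent-action limit of the discounted Brownian game. We know of no earlier determination of the optimal rate over partial orders for long-lived players.

## 2. The Model

The safe action has mean pay-off $s$. The risky action has mean pay-off $\mu\in\{l,h\}$, where $l<s<h$, and is observed with Brownian noise of volatility $\sigma$. The prior probability that $\mu=h$ is $p_0\in(0,1)$. The background signal is equivalent to experimentation at the rate $x_0>0$. We take $\sigma=h-l$. Any other value merely changes the unit of time, and multiplies all regrets by $\sigma^2/(h-l)^2$.

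Let $Y_j(r)$ be the log-likelihood ratio generated by the first $r$ units of experimentation of player $j$, where $j=0$ stands for the background signal. We take $Y_0,\dots,Y_N$ to be the coordinate processes on the space of continuous paths starting at $0$. They are independent Brownian motions of unit variance, with drift $\frac12$ under $P_h$ and drift $-\frac12$ under $P_l$. We shall also use the measure $Q$ under which they have no drift. We write $P_q$ for the joint law of $(\mu,Y)$ when the prior is $q$, and put $P=P_{p_0}$. Expectations carry the corresponding subscripts.

**Definition 1.** *A hierarchy is a strict partial order $\prec$ on $\{1,\dots,N\}$. Player $i$ observes the actions and pay-offs of player $j\ne i$ iff $j\prec i$.*

Put $O_i=\{0\}\cup\{j:j\prec i\}$ and $\bar O_i=O_i\cup\{i\}$. Call a set $S\subset\{0,\dots,N\}$ *closed* if it contains $0$, and contains $O_i$ whenever it contains player $i$. By transitivity, $O_i$ and $\bar O_i$ are closed.

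We describe strategies by time changes, following Mandelbaum (1987). For $r\in[0,\infty)^S$, put
$$\mathcal F^S(r)=\bigcap_{\varepsilon>0}\sigma\big(Y_j(v):v\le r_j+\varepsilon,\ j\in S\big).$$
A random vector $U\in[0,\infty)^S$ is a *stopping point* if $\{U\le r\}\in\mathcal F^S(r)$ for all $r$. In that case $\mathcal F^S(U)$ consists of the events $A$ such that $A\cap\{U\le r\}\in\mathcal F^S(r)$ for all $r$. This $\sigma$-field increases with $U$.

A *clock* is a process $\tau(t)=\int_0^t x(t')\,dt'$ with $0\le x\le1$. Here $x(t)$, which we take to be the upper left derivative of $\tau$, is the fraction of time devoted to the risky action. For the background signal, put $\tau_0(t)=x_0t$.

**Definition 2.** *Given the strategies of the players whom she observes, a strategy for player $i$ is a clock $\tau_i$ such that $(\tau_j(t))_{j\in\bar O_i}$ is a stopping point for every $t$.*

In other words, she uses only data that she has already seen. Strategy profiles are built from the bottom of the hierarchy upwards. For closed $S$, taking intersections shows that $(\tau_j(t))_{j\in S}$ is a stopping point. We denote its $\sigma$-field by $\mathcal F^S_t$. Player $i$'s information is $\mathcal F^{\bar O_i}_t$.

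**Lemma 3.** *Fix the strategies of the players observed by $i$. Then:*

(i) *her strategies are closed under pointwise maxima, pointwise minima and monotone sequential limits;*

(ii) *if $\tau$ is a strategy, so is any clock $\tau'\ge\tau$ that is adapted to her information under $\tau$;*

(iii) *if $\tau$ is a strategy and $\delta>0$, so is $t\mapsto\tau((t-\delta)^+)$.*

*Proof.* Put $U(t)=(\tau_j(t))_{j\in O_i}$ and $A_t(\tau,v)=\{U(t)\le r,\ \tau(t)\le v\}$. Maxima and increasing limits correspond to intersections of these events, and minima to unions. If $\tau^n\downarrow\tau$, then $A_t(\tau,v)=\bigcap_k\bigcup_nA_t(\tau^n,v+1/k)$, and right-continuity applies. For (ii), note that $A_t(\tau',v)=\{\tau'(t)\le v\}\cap A_t(\tau,v)$. For (iii), the relevant event is $\{U(t)\le r\}\cap A_{(t-\delta)^+}(\tau,v)$. ∎

The zero clock is a strategy. Hence so is any clock adapted to $\mathcal F^{O_i}_t$. By repeated use of (ii) and passage to the limit, so is any rule that revises the action on a grid of dates in the light of current information.

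Throughout, $c$ and $C$ denote positive constants that depend only on $(l,s,h,x_0,p_0)$. They may change from line to line.

## 3. The Objective

Put $m(q)=(1-q)l+qh$ and $\lambda(q)=\log\frac q{1-q}$. Define the two cut-offs by the formulae
$$b=\frac{s-l}{h-l},\qquad p^*=\frac{x_0(s-l)}{(h-s)+x_0(h-l)}<b.$$
Thus $m(b)=s$, and $p^*$ is the belief at which the 'incentive to experiment' of Bolton and Harris equals $x_0$. The flow regret of the action $x$ at the belief $q$ is
$$\rho(q,x)=(1-x)(h-s)q+x(s-l)(1-q).$$

**Definition 4.** *The regret of a clock $\tau$ at the prior $q$ is $R(q,\tau)=qH(\tau)+(1-q)L(\tau)$, where*
$$H(\tau)=(h-s)E_h\Big[\lim_{t\to\infty}(t-\tau(t))\Big],\qquad L(\tau)=(s-l)E_l\Big[\lim_{t\to\infty}\tau(t)\Big].$$
*Player $i$ minimizes $R_i=R(p_0,\tau_i)$. Aggregate regret is $\mathcal R=\sum_iR_i$.*

If $p(t)$ is the posterior in any filtration to which $\tau_i$ is adapted, then iterated expectations give
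$$R_i=E\int_0^\infty\rho(p(t),x_i(t))\,dt. \tag{1}$$
Hence $-R_i$ is the objective of Bolton and Harris (2000, Definition 3).

It is immediate from Definition 4 that regret is *modular*:
$$R(q,\tau\vee\tau')+R(q,\tau\wedge\tau')=R(q,\tau)+R(q,\tau'). \tag{2}$$
Moreover, $H$ is non-increasing in $\tau$ and $L$ is non-decreasing in $\tau$.

## 4. The Dynamics of Beliefs

For closed $S$, define the evidence and the total experimentation of $S$ by the formulae
$$X^S(t)=\sum_{j\in S}Y_j(\tau_j(t)),\qquad I^S(t)=\sum_{j\in S}\tau_j(t).$$
Let $p^S(t)$ be the posterior given $\mathcal F^S_t$. We abbreviate $X^{\bar O_i}$ and $p^{\bar O_i}$ to $X_i$ and $p_i$. Finally, put
$$\Phi(q)=q^2(1-q)^2,\qquad G(p,q)=\frac{2\min\{p,q\}\,(1-\max\{p,q\})}{\Phi(q)}.$$
Then:

**Proposition 5.** *For every strategy profile and every closed $S$:*

(i) *under $Q$, the processes $Y_j(\tau_j(t))$, $j\in S$, are orthogonal continuous $\mathcal F^S_t$-martingales with quadratic variations $\tau_j(t)$, and under $P_h$ the same is true of $Y_j(\tau_j(t))-\tau_j(t)/2$;*

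(ii) *$\lambda(p^S)=\lambda(p_0)+X^S$, and $p^S$ is a $P$-martingale with $d\langle p^S\rangle=\Phi(p^S)\,dI^S$;*

(iii) *for all $A\in\mathcal F^S_t$,*
$$E\Big[1_A\sqrt{p^S(t)(1-p^S(t))}\Big]=\sqrt{p_0(1-p_0)}\;E_Q\big[1_Ae^{-I^S(t)/8}\big];$$

(iv) *if $f\ge0$ is continuous and $f(q)/(q(1-q))$ is bounded, then*
$$E\int_0^\infty f(p^S)\,dI^S=\int_0^1G(p_0,q)f(q)\,dq.$$

*Proof.* For $\theta\in\mathbb R^S$, the process $\exp\sum_j(\theta_jY_j(r_j)-\theta_j^2r_j/2)$ is a $Q$-martingale in the parameter $r$. Optional sampling applies at bounded stopping points, as one sees by rounding them up to a dyadic grid, summing over the finitely many values and passing to the limit. The time-changed process is therefore a martingale for every $\theta$. This gives (i) under $Q$, and the argument under $P_h$ is the same.

Taking all $\theta_j=\frac12$, and then all $\theta_j=-\frac12$, shows that the densities of $P_h$ and $P_l$ with respect to $Q$ on $\mathcal F^S_t$ are $\exp(\pm X^S(t)/2-I^S(t)/8)$. Parts (ii) and (iii) follow from Bayes' rule and Itô's Lemma.

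Finally, $v(p)=\int_0^1G(p,q)f(q)\,dq$ is bounded, tends to $0$ at both ends of $(0,1)$, and satisfies $\frac12\Phi v''=-f$. Hence
$$E\int_0^tf(p^S)\,dI^S=v(p_0)-E\,v(p^S(t)).$$
The last term vanishes as $t\to\infty$, by (iii) and the inequality $I^S(t)\ge x_0t$. ∎

In particular, $P$, $P_h$ and $Q$ have the same null sets at every finite date.

We shall also need the exponential inequality for continuous martingales (Revuz and Yor, 1999, Chapter IV). If $M(0)=0$ and the total quadratic variation of $M$ is at most a constant $v$, then
$$\Pr(\sup M\ge y)\le e^{-y^2/(2v)}\quad(y>0),\qquad \mathbb E\exp\big(\sup M^2/(6v)\big)\le2. \tag{3}$$
The second bound follows by integrating the two-sided version of the first. Both also hold conditionally on the initial information.

## 5. Definition of Equilibrium

A deviation by player $i$ cannot affect anyone whom she observes. Hence:

**Definition 6.** *A strategy profile is an equilibrium iff, for all $i$, $\tau_i$ minimizes $R(p_0,\cdot)$ among the strategies of player $i$, given $(\tau_j)_{j\in O_i}$.*

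No Markov restriction is imposed.

**Proposition 7.** *Whatever the strategies of the players she observes, player $i$ has an optimal strategy at every interior prior. Hence every hierarchy has an equilibrium. In every equilibrium,*
$$R_i\le E\int_0^\infty\min_x\rho(p^{O_i}(t),x)\,dt\le C\int_0^\infty E_Q\big[e^{-I^{O_i}(t)/8}\big]\,dt\le C. \tag{4}$$

*Proof.* Player $i$ can ignore her own data and respond myopically to $p^{O_i}$. Since
$$\min_x\rho(q,x)\le(h-l)\sqrt{q(1-q)},$$
Proposition 5(iii) shows that the regret of this strategy obeys the bounds in (4).

Fix a prior $q$, and let $V<\infty$ be the infimum of her regret. Choose strategies $\tau^n$ with $R(q,\tau^n)\le V+2^{-n}$. By (2),
$$R(q,\tau\vee\tau')-V\le\big(R(q,\tau)-V\big)+\big(R(q,\tau')-V\big).$$
Hence $R(q,\tau^n\vee\dots\vee\tau^{n'})\le V+2^{1-n}$ for all $n'\ge n$. Regret is lower semicontinuous under pointwise convergence, since it is the supremum of its finite-horizon truncations, which are continuous by bounded convergence. Therefore $\limsup_n\tau^n$, which is a strategy by Lemma 3(i), is optimal.

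An equilibrium is obtained by choosing optimal strategies from the bottom of the hierarchy upwards. ∎

## 6. Properties of Best Responses

Call a player who observes no other player a *pioneer*. Let
$$T^*=\inf\{t:\lambda(p_0)+Y_0(x_0t)\ge\lambda(p^*)\}$$
be the first date at which the background signal alone justifies a belief of at least $p^*$. Then:

**Proposition 8.** *In every equilibrium of every hierarchy, with probability one:*

(i) *$x_i(t)=1$ for almost all $t$ such that $p_i(t)>b$;*

(ii) *if $i$ is a pioneer, then $x_i(t)=1$ for almost all $t$ such that $p_i(t)>p^*$;*

(iii) *no player experiments before $T^*$.*

Part (iii) says that no arrangement of future information can encourage anyone to start below the single-player cut-off.

*Proof.* By Lemma 3(ii), the clock with rate $\max\{x_i,1_{\{p_i>b\}}\}$ is a strategy. Its regret can be computed from (1) using the original posterior $p_i$, and is strictly smaller than $R_i$ unless (i) holds.

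For (ii) and (iii), we decompose regret. Put
$$z(q)=\min\Big\{\frac{(h-s)q}{x_0},\ \frac{(s-l)(1-q)}{x_0+1}\Big\}.$$
This function is concave, and its two branches cross at $p^*$. Hence
$$e(q,x):=\rho(q,x)-(x_0+x)z(q)=c_1(1-x)(q-p^*)^++c_2\,x\,(p^*-q)^+$$
for some constants $c_1,c_2>0$. For any strategy $\tau$ of player $i$, with rate $x$ and posterior $p$, put
$$D(\tau)=E\int_0^\infty e(p,x)\,dt,\qquad B(\tau)=E\int_0^\infty z(p)\sum_{j\prec i}x_j\,dt.$$
By (1) and Proposition 5(iv), $B(\tau)$ is finite and
$$R(p_0,\tau)=\int_0^1G(p_0,q)z(q)\,dq+D(\tau)-B(\tau). \tag{5}$$
A larger strategy gives the player more information at every date, and she knows $\sum_{j\prec i}x_j(t)$ in any case. Since $z$ is concave, Jensen's inequality shows that $B$ is non-increasing in $\tau$.

Next, for $0<\varepsilon\le1$, let $\tau^\varepsilon$ be the strategy that plays risky on $[n\varepsilon,(n+1)\varepsilon)$ iff $p(n\varepsilon)>p^*$. On that interval, $e(p(t),x(t))\le C|p(t)-p(n\varepsilon)|$. By Proposition 5(ii) and (iii),
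$$E|p(t)-p(n\varepsilon)|^2\le\min\big\{(x_0+N)\varepsilon,\ e^{-x_0n\varepsilon/8}\big\},$$
where the second bound uses the fact that the conditional variance of $p(t)$ is at most $p(n\varepsilon)(1-p(n\varepsilon))$. Dominated convergence gives $D(\tau^\varepsilon)\to0$ as $\varepsilon\to0$.

For a pioneer, $B=0$. Optimality and (5) then force $D(\tau_i)=0$, which proves (ii).

For an arbitrary player, optimality and (2) give $R(p_0,\tau_i\vee\tau^\varepsilon)\le R(p_0,\tau^\varepsilon)$. By (5) and the monotonicity of $B$,
$$D(\tau_i\vee\tau^\varepsilon)\le D(\tau^\varepsilon)\to0.$$
Suppose, by induction, that nobody below $i$ experiments before $T^*$. Then $\tau^\varepsilon=0$ up to $T^*$. Thus $\tau_i\vee\tau^\varepsilon$ and $\tau_i$ coincide up to $T^*$, as do their posteriors. It follows that $E\int_0^{T^*}e(p_i,x_i)\,dt=0$. So $x_i(t)=0$ for almost all $t<T^*$ at which $p_i(t)<p^*$.

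Let $t_0=\sup\{t:\tau_i(t)=0\}$. If $t_0<T^*$, then $p_i(t_0)<p^*$. By continuity, $\tau_i$ would then remain at $0$ beyond $t_0$, a contradiction. This proves (iii). ∎

The next proposition is the main step towards the lower bound for intermediate priors. Suppose that $p_0<b$, and put
$$\eta=\tfrac14\big(\lambda(b)-\lambda(p_0)\big),\qquad T_i=\inf\{t:X^{O_i}(t)\ge\eta\}.$$
Then:

**Proposition 9.** *Suppose that $p_0<b$. In every equilibrium of every hierarchy, for all $i$ and all $\delta\in(0,1]$,*
$$E[\tau_i(T_i\wedge\delta)]\le C\delta\,(R_i+\delta).$$

In other words, until she receives appreciable good news from others, a player's average rate of experimentation is bounded by a multiple of her regret, up to an error of order $\delta$. The idea is that she would experiment at least as much at every higher prior. Information must therefore be valuable to her over a whole interval of priors. Her value function must then be curved throughout that interval, and so cannot be small.

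*Proof.* Fix the clocks of the players below $i$, as functions of the data. They remain fixed when we vary the prior. Write $\tau=\tau_i$ and $T=T_i\wedge\delta$. Let $J=[\lambda(p_0),\lambda(p_0)+\eta]$, and consider any prior $q$ with $\lambda(q)\in J$.

*Step 1: there is a strategy $\tau^q\ge\tau$ that is optimal at $q$.* This is the lattice argument of Topkis (1978). Let $\tau'$ be optimal at $q$. By (2), $\tau\wedge\tau'$ and $\tau\vee\tau'$ have finite regret. The difference
$$R(\cdot,\tau)-R(\cdot,\tau\wedge\tau')$$
is non-positive at $p_0$. It is non-increasing in the prior, by the monotonicity of $H$ and $L$. Hence it is non-positive at $q$. By (2), $\tau^q=\tau\vee\tau'$ is optimal at $q$.

*Step 2: the value of waiting.* For $p\in(0,1)$, let $w(p)$ be the infimum of $R(p,\tau')$ over strategies $\tau'$ with $\tau'(T)=0$. Delaying $\tau$ by $\delta$ shows that $w$ is finite and that $w(p_0)\le R_i+(h-s)\delta$. Moreover $w$ is non-negative, and it is concave because it is an infimum of affine functions. Hence
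$$\sup w\le\frac{w(p_0)}{\min\{p_0,1-p_0\}}\le C(R_i+\delta). \tag{6}$$

*Step 3: early experimentation is worth no more than a free sample.* Put $\tilde\tau(t)=\tau^q(t)-\tau^q(t\wedge T)$. This is a clock, and by Definition 4,
$$R(q,\tau^q)=R(q,\tilde\tau)+E_q[(s-\mu)\tau^q(T)].$$
Now $\tilde\tau$ is adapted to the player's information under $\tau^q$, and $\tau^q\le\delta+\tilde\tau$. As in Lemma 3(ii), it follows that
$$\big\{(\tau_j(t))_{j\in O_i}\le r,\ \tilde\tau(t)\le v\big\}\in\mathcal F^{\bar O_i}(r,\delta+v).$$
Fix the path of $Y_i$ on $[0,\delta]$. Neither $T$ nor the clocks in $O_i$ depend on $Y_i$. Taking sections, we see that $\tilde\tau$ becomes a strategy with $\tilde\tau(T)=0$ for a player whose own data are $Y_i(\delta+\cdot)-Y_i(\delta)$.

Conditionally on the fixed path, the state and these remaining data have the law corresponding to the prior $q'$, where $\lambda(q')=\lambda(q)+Y_i(\delta)$. Hence $R(q,\tilde\tau)\ge E_q[w(q')]$. Since also $R(q,\tau^q)\le w(q)$, we obtain
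$$E_q[(s-\mu)\tau^q(T)]\le w(q)-E_q[w(q')]. \tag{7}$$

*Step 4: early experimentation is costly.* The left-hand side of (7) equals
$$E_q\int_0^T\big(s-m(p(t))\big)\,d\tau^q(t),$$
where $p$ is the player's posterior under the prior $q$ and the strategy $\tau^q$. On the event that $Y_i\le\eta$ throughout $[0,\delta]$, we have
$$\lambda(p(t))\le\lambda(p_0)+3\eta=\lambda(b)-\eta\qquad\text{for }t\le T,$$
and so $s-m(p(t))\ge c$. The complementary event has probability at most $C\delta$, by Doob's inequality, and $\tau^q(T)\le\delta$ always. Finally, $\tau^q\ge\tau$ and $P_q\ge(1-b)P$. Hence
$$E_q[(s-\mu)\tau^q(T)]\ge c\,E[\tau(T)]-C\delta^2. \tag{8}$$

*Step 5: averaging over priors.* Fix a smooth probability density $\varphi$ supported in $J$. Put
$$\pi=\lambda^{-1},\qquad W=w\circ\pi,\qquad \varphi_+=\varphi\pi,\qquad \varphi_-=\varphi(1-\pi).$$
Let $\xi_\pm$ be normal with mean $\pm\delta/2$ and variance $\delta$. Setting $q=\pi(y)$ and integrating the right-hand side of (7) against $\varphi(y)\,dy$, we obtain
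$$\sum_\pm\int\varphi_\pm(y)\big(W(y)-\mathbb EW(y+\xi_\pm)\big)dy=\sum_\pm\int W(y)\big(\varphi_\pm(y)-\mathbb E\varphi_\pm(y-\xi_\pm)\big)dy.$$
By Taylor's formula, the last bracket has $L^1$-norm at most
$$\tfrac\delta2\|\varphi_\pm'\|_1+\tfrac12\mathbb E[\xi_\pm^2]\,\|\varphi_\pm''\|_1\le C\delta.$$
The average is therefore at most $C\delta\sup w$. Combining this with (6), (7) and (8) completes the proof. ∎

## 7. Lower Bounds

For $p_0\le p^*$, define
$$\kappa=p_0(h-s)E_h[T^*]=\frac{2p_0(h-s)}{x_0}\big(\lambda(p^*)-\lambda(p_0)\big).$$
The second equality holds because $Y_0(x_0t)$ has drift $x_0/2$ under $P_h$. Then:

**Proposition 10.** *For all sufficiently large $N$, every equilibrium of every hierarchy satisfies:*

(i) *$\mathcal R\ge\kappa N$ if $p_0<p^*$;*

(ii) *$\mathcal R\ge c\sqrt{N/\log N}$ if $p_0<b$;*

(iii) *$\mathcal R\ge c\log N$ for any $p_0\in(0,1)$.*

*Proof.* Part (i) follows at once from Proposition 8(iii) and Definition 4.

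For (ii), let $I$ be the total experimentation of $\{0,\dots,N\}$. Put
$$I_*=\frac{\eta^2}{16\log N},\qquad\Theta=\inf\{t:I(t)\ge I_*\},\qquad\delta=\frac{\varepsilon}{\sqrt{N\log N}},$$
where $\varepsilon>0$ is a small constant. Take $N$ so large that $I_*\le\eta$, $\delta\le1$ and $x_0\delta\le I_*/2$.

Note first that it is unlikely that anybody receives good news by the date $\Theta$. Under $P_h$, the process $X^{O_i}-I^{O_i}/2$ is a martingale in the filtration of $\{0,\dots,N\}$, and its quadratic variation up to $\Theta$ is at most $I_*$. If $T_i\le\Theta$, this martingale reaches $\eta/2$ by $\Theta$. By (3),
$$P_h(T_i\le\Theta)\le e^{-\eta^2/(8I_*)}=N^{-2}.$$

Secondly, we may suppose that $\mathcal R\le N\delta$, since otherwise there is nothing to prove. Summing Proposition 9 over the players, and using $P_h\le P/p_0$, gives
$$E_h\sum_i\tau_i(T_i\wedge\delta)\le CN\delta^2.$$
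If $\Theta\le\delta$ and $T_i>\Theta$ for all $i$, then $\sum_i\tau_i(T_i\wedge\delta)\ge I_*-x_0\delta\ge I_*/2$. By Markov's inequality,
$$P_h(\Theta\le\delta)\le\frac1N+\frac{CN\delta^2}{I_*}\le\frac1N+C\varepsilon^2.$$
We choose $\varepsilon$ so that this is at most $\frac12$ for large $N$.

Finally, on the event $\{\Theta>\delta\}$ the players spend a total time of at least $N\delta-I_*$ on the safe action. Hence
$$\mathcal R\ge\tfrac12\,p_0(h-s)(N\delta-I_*),$$
which proves (ii).

Part (iii) is the familiar bound for a team, and does not use equilibrium. Put
$$z_N(q)=N\min\Big\{\frac{(h-s)q}{x_0},\ \frac{(s-l)(1-q)}{x_0+N}\Big\}.$$
Then $\sum_{i\ge1}\rho(q,x_i)\ge(x_0+\sum_{i\ge1}x_i)z_N(q)$, because both sides are affine in $\sum_{i\ge1}x_i$ and the inequality holds when that sum is $0$ or $N$. We apply (1) and Proposition 5(iv) to the pooled posterior. On $[1/N,p_0]$ we have $z_N\ge c$ and $G(p_0,q)\ge c/q$. Hence
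$$\mathcal R\ge\int_0^1G(p_0,q)z_N(q)\,dq\ge c\int_{1/N}^{p_0}\frac{dq}q.\qquad∎$$

For comparison, consider a Markov equilibrium under complete observation. By Proposition 12 of Bolton and Harris (2000), nobody experiments at beliefs below $p^*$. The formula in the proof of their Proposition 11 then shows that each player's regret is at least
$$\int_0^{p^*}G(p_0,q)\frac{(h-s)q}{x_0}\,dq.$$
This is positive and independent of $N$. When $p_0<p^*$, it equals $\kappa+2p_0(h-s)/x_0$.

## 8. Hierarchies that Attain the Bounds

We begin with low priors, for which two levels suffice. In the *two-level hierarchy* there are $n=\lceil\sqrt N\rceil$ pioneers, and every other player observes exactly the pioneers. Then:

**Proposition 11.** *If $p_0\le p^*$, then $\mathcal R\le(\kappa+o(1))N$, uniformly over the equilibria of the two-level hierarchy.*

*Proof.* By (4), the pioneers contribute at most $Cn$. For any other player $i$, split the first integral in (4) at $T^*$. Before $T^*$, use the bound $\min_x\rho(q,x)\le(h-s)q$. After $T^*$, use Proposition 5(iii). This gives
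$$R_i\le\kappa+C\int_0^\infty E_Q\big[1_{\{T^*<t\}}e^{-I^{O_i}(t)/8}\big]\,dt. \tag{9}$$

Fix $t$. A Brownian motion exceeds a level immediately after reaching it. Hence, almost surely on $\{T^*<t\}$, there is a $\zeta>0$, depending only on $Y_0$, such that
$$\lambda(p_0)+Y_0(x_0t')>\lambda(p^*)+\zeta$$
for all $t'$ in some subinterval of $[0,t]$ of length $\zeta$.

Let $\theta_j$ be the first time at which $Y_j$ reaches $-\zeta$. If pioneer $j$ has $\tau_j(t)<\theta_j$, then her belief exceeds $p^*$ throughout that subinterval. By Proposition 8(ii), we therefore have $\tau_j(t)\ge\min\{\zeta,\theta_j\}$ in every equilibrium. Given $Y_0$, these lower bounds are positive, independent and identically distributed, so their sum diverges as $n\to\infty$. The integrand in (9) is at most $e^{-x_0t/8}$, and the integral tends to $0$ by dominated convergence. ∎

When $p_0>p^*$, pioneers begin to experiment at once. For a set of $n$ pioneers, put
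$$\psi(t)=E_Q\exp\Big(-\tfrac18\Big(x_0t+\sum_j\tau_j(t)\Big)\Big),$$
the sum being taken over that set. Then:

**Lemma 12.** *If $p_0>p^*$, then $\int_0^\infty\sqrt{\psi(t)}\,dt\le C/n$ in every equilibrium. In particular, a player who observes at least $n$ pioneers has regret at most $C/n$.*

*Proof.* Put $d=\lambda(p_0)-\lambda(p^*)$ and $M_j=\max_{t'\le t}|X_j(t')|$. By Proposition 8(ii), $\tau_j(t)=t$ if $M_j<d$. Hence, in all cases,
$$\tau_j(t)\ge t(1-M_j^2/d^2).$$
Put $\theta=\min\{1/8,\ d^2/(6(x_0+1))\}$. The quadratic variation of $X_j$ on $[0,t]$ is at most $(x_0+1)t$. For $t\le n^{-1/2}$, Jensen's inequality and (3) therefore give
$$\psi(t)\le e^{-\theta nt}\,\frac1n\sum_jE_Q\exp\big(\theta ntM_j^2/d^2\big)\le2e^{-\theta nt}.$$
For later $t$, the background signal gives $\psi(t)\le2e^{-\theta\sqrt n}\exp(-x_0(t-n^{-1/2})/8)$. Integrating proves the first assertion. The second follows from (4), since $\psi\le\sqrt\psi$. ∎

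Now put
$$k=\lfloor\tfrac18\log_2N\rfloor,\qquad n=\big\lceil\sqrt{N/k^3}\,\big\rceil.$$
For large $N$, the *three-level hierarchy* consists of:

(a) $k$ groups of $n$ pioneers each;

(b) for every non-empty set $A$ of groups, $\lceil N^{3/4}\rceil$ *relays*, who observe exactly the pioneers in the groups belonging to $A$;

(c) the remaining players, or *followers*, who observe all pioneers and all relays.

The designer cannot know which groups will be lucky. However, some relays watch precisely the lucky groups, whichever they turn out to be.

**Proposition 13.** *If $p_0>p^*$ and $N$ is sufficiently large, then every equilibrium of the three-level hierarchy satisfies $\mathcal R\le C\sqrt{N/\log N}$.*

*Proof.* The pioneers contribute at most $Cnk\le C\sqrt{N/k}$. There are at most $2N^{7/8}$ relays, so by Lemma 12 they contribute at most $CN^{3/8}k^{3/2}$. Put
$$\delta=\frac a{nk^2},$$
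where $a$ is a constant to be chosen. Then $\delta$ has order $(Nk)^{-1/2}$, and it remains to show that each follower has regret at most $C\delta$.

Call a group *lucky* if the sum of $Y_j(t)$ over its members is at least $\sqrt{n\delta}=\sqrt a/k$ for all $t\in[\delta,2\delta]$. Under $Q$ the groups are lucky independently. By Brownian scaling, the probability of being lucky is an absolute constant $\gamma>0$. With $d=\lambda(p_0)-\lambda(p^*)$, choose $a$ so that
$$\lambda(p_0)-\tfrac23d+\tfrac12\gamma\sqrt a>\lambda(b). \tag{10}$$

Let $\mathcal E$ be the event that at least $\gamma k/2$ groups are lucky, that $|Y_0|\le d/3$ on $[0,2x_0\delta]$, and that $|Y_j|\le d/3$ on $[0,2\delta]$ for every player $j$. By Hoeffding's inequality and (3),
$$Q(\mathcal E^c)\le e^{-\gamma^2k/2}+2(N+1)e^{-c/\delta}\le Ce^{-ck}.$$

On $\mathcal E$, every pioneer's belief exceeds $p^*$ up to the date $2\delta$, so that $\tau_j(t)=t$ for $t\le2\delta$. Let $A$ be the set of lucky groups. Throughout $[\delta,2\delta]$, the log-odds of each relay attached to $A$ are at least the left-hand side of (10). By Proposition 8(i), all these relays experiment throughout $[\delta,2\delta]$. Hence, for a follower $i$ and large $N$,
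$$I^{O_i}(2\delta)\ge N^{3/4}\delta\ge N^{1/5}\quad\text{on }\mathcal E.$$

Let $\psi$ be the function of Lemma 12 for a single group. For $t\ge2\delta$ we now have
$$E_Q\big[e^{-I^{O_i}(t)/8}\big]\le\min\{Ce^{-ck},\psi(t)\}\le Ce^{-ck/2}\sqrt{\psi(t)}.$$
By (4) and Lemma 12, $R_i\le C(\delta+e^{-ck/2}/n)$. This is at most $C\delta$, because $e^{-ck/2}\le C/k^2$. ∎

Finally, suppose that $p_0>b$. Everybody is then willing to experiment at the outset, and the danger is that early bad news stops them all together. Fix an integer $K\ge2$. In the *layered hierarchy*, layer $j=0,1,2,\dots$ contains $K^{2j}$ players, except that the last layer may be incomplete. Each player observes exactly the players in lower layers. If one layer stops too soon, the layer below has not seen all of the bad news and is likely to continue.

**Proposition 14.** *If $p_0>b$, there is a $K$, independent of $N$, such that every equilibrium of the layered hierarchy satisfies $\mathcal R\le C\log N$ for $N\ge2$.*

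*Proof.* Put
$$d=\lambda(p_0)-\lambda(b),\qquad a=x_0+3,\qquad\theta=\min\Big\{\frac18,\frac{d^2}{24a}\Big\}.$$
Choose $K\ge2$ such that $2e^{-\theta K}\le K^{-4}$, and put $t_j=K^{1-2j}$. Suppose that layers $0,\dots,J$ are complete, where $J\ge1$. Let $I$ be their total experimentation, including the background signal. We claim that
$$E_Q\big[e^{-I(t_k)/8}\big]\le K^{-4(J-k+1)}\qquad\text{for }1\le k\le J. \tag{11}$$

To see this, divide $[0,t_k]$ into the intervals $\Delta_J=[0,t_J]$ and $\Delta_\nu=[t_{\nu+1},t_\nu]$ for $k\le\nu<J$. For a player $i$ in layer $j$, where $k\le j\le\nu$, let $\xi_{i\nu}$ be the largest absolute displacement of $X_i$ during $\Delta_\nu$ from its value at the start of $\Delta_\nu$.

The quadratic variation of $X_i$ grows at a rate of at most $x_0+1+2K^{2j-2}\le aK^{2j-2}$. Its increase over $\Delta_\nu$ is therefore at most $aK^{-1-2(\nu-j)}$. Put
$$Z_\nu=\sum_{j=k}^\nu2^{-(\nu-j+1)}\,K^{-2j}\sum_{i\in\text{layer }j}\frac{K^{1+2(\nu-j)}\,\xi_{i\nu}^2}{6a}.$$
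The weights attached to the fractions sum to less than one. By (3) and Jensen's inequality, the $Q$-expectation of $e^{Z_\nu}$, given the pooled information at the start of $\Delta_\nu$, is at most $2$. Since $Z_\nu$ is known at the end of $\Delta_\nu$, successive conditioning gives
$$E_Q\exp\sum_{\nu=k}^JZ_\nu\le2^{J-k+1}. \tag{12}$$

Next, for $i$ in layer $j$, put $M_i=\max_{t\le t_j}|X_i(t)|$. By Proposition 8(i), $\tau_i(t_j)\ge t_j(1-M_i^2/d^2)$. By the Cauchy–Schwarz inequality and the fact that $K\ge2$,
$$M_i^2\le\sum_{\nu=j}^J2^{\nu-j+1}\xi_{i\nu}^2\le4\sum_{\nu=j}^J2^{-(\nu-j+1)}K^{2(\nu-j)}\xi_{i\nu}^2.$$
Summing over the players in layers $k,\dots,J$, and using $t_j\le t_k$ and $K^{2j}t_j=K$, we obtain
$$I(t_k)\ge K(J-k+1)-\frac{24a}{d^2}\sum_{\nu=k}^JZ_\nu.$$
Together with (12), this gives
$$E_Q\big[e^{-I(t_k)/8}\big]\le E_Q\big[e^{-\theta I(t_k)}\big]\le\big(2e^{-\theta K}\big)^{J-k+1},$$
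which proves (11).

Now apply (4) to a player $i$ in layer $J+1$. We bound the integrand by $1$ on $[0,t_J]$, use (11) on each interval $[t_k,t_{k-1}]$, and use (11) together with the background signal after $t_1$. Since $t_{k-1}=t_JK^{2(J-k+1)}$,
$$R_i\le C\Big(t_J+\sum_{k=2}^Jt_{k-1}K^{-4(J-k+1)}+\frac8{x_0}K^{-4J}\Big)\le Ct_J.$$
Layer $J+1$ therefore contributes at most $CK^{2J+2}t_J=CK^3$. Layers $0$ and $1$ contribute a bounded amount, by (4). Since there are $O(\log N)$ layers, the result follows. ∎

We can now collect our results. Let $\underline{\mathcal R}_N$ be the infimum of aggregate regret over all hierarchies and all their equilibria. Let $\overline{\mathcal R}_N$ be the minimum over hierarchies of the supremum over equilibria. Propositions 10, 11, 13 and 14 give:

**Proposition 15.** *Fix $l<s<h$, $x_0>0$ and $p_0\in(0,1)$. As $N\to\infty$, both $\underline{\mathcal R}_N$ and $\overline{\mathcal R}_N$ are:*

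(i) *equal to $(\kappa+o(1))N$ if $p_0<p^*$;*

(ii) *bounded above and below by positive multiples of $\sqrt{N/\log N}$ if $p^*<p_0<b$;*

(iii) *bounded above and below by positive multiples of $\log N$ if $p_0>b$.*

In particular, the ability to select the equilibrium does not change the rate that the designer can achieve.

## 9. Conclusion

The two cut-offs that govern behaviour in the game of Bolton and Harris also govern what a hierarchy can achieve. Above $b$, a hierarchy attains the order of regret of a team. Between $p^*$ and $b$, it drives regret per player to zero, but only at the rate $(N\log N)^{-1/2}$. Below $p^*$, it can remove asymptotically all of the regret per player except the cost of waiting for the background signal to carry beliefs to $p^*$.

Our bounds do not match at the two knife-edge priors. At $p_0=p^*$ they place aggregate regret between order $\sqrt{N/\log N}$ and $o(N)$, and at $p_0=b$ between orders $\log N$ and $\sqrt{N/\log N}$. Our proofs also use transitivity, which ensures that a player's evidence is simply the sum of the log-likelihood ratios that she observes. We do not know whether an acyclic network that is not transitive can improve on $\sqrt{N/\log N}$.
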